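# Random Pulling Acts as Model Averaging: Stability of Local Compensation at Every Pulling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pulling Reduction with Local Compensation (PRLC), workers push every update to the server, pull the global model with probability $r$, and otherwise continue from their own model. The global model is then not an average of local models, and the existing analysis needs a learning rate proportional to $r$. We ask what the random pulling rule contributes to stability. First, we prove that for arbitrary local updates it gives, in expectation, the energy inequality of synchronous model averaging. As a result, PRLC converges on non-IID convex problems with a common minimizer for every pulling ratio and every learning rate below $2/L$. It also attains the convex rates that are known to be tight for Local SGD. Second, we prove a converse. Among all rules by which workers decide independently when to pull, only fresh coins with a common probability give this inequality. Unequal probabilities or a periodic schedule can cause exponential divergence.

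## 1 Introduction

A worker in Federated Learning communicates by pushing updates to a server and pulling the global model from it. Wang et al. [1] proposed PRLC to save pulls. Each worker pushes in every iteration but pulls only when its private coin, of probability $r$, comes up heads. In between, it applies its own updates to its local model.

PRLC resembles Local SGD with $1/r$ local steps, but it lacks the property on which the theory of Local SGD rests. In Local SGD the global model is the average of the local models. By Jensen's inequality, if no local step moves away from a solution, then no round does, however long it is. In PRLC a pull overwrites one local model while the server keeps all the updates, so the server drifts away from the average. Several workers may correct the same error without knowing it, and their corrections add up. The analysis in [1] controls this by assuming IID data, bounded gradients and a learning rate $O(r/L)$. Non-IID data are left open there.

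In this paper, we ask whether the small learning rate is necessary, and whether it matters that pulls are decided by coins. The two questions have a common answer. Averaged over the coins, the overlapping corrections never cost more than the slack in Jensen's inequality. This requires no smoothness, convexity or similarity between workers, and it fails for every other way of pulling independently.

The contributions are the following.

- We prove an energy inequality for random pulling with arbitrary local updates. Its slack equals that of synchronous averaging up to a factor $1\pm O(P^{-1/2})$, where $P$ is the number of workers.
- We deduce convergence of PRLC with learning rates that do not depend on $r$, for non-IID data and unbounded gradients. For strongly convex losses without a common minimizer, we identify the point around which PRLC concentrates.
- We show that the inequality characterizes the pulling rule of PRLC, and we give divergent examples for two natural alternatives.

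Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results and proves the main one. Section 5 concludes, and the remaining proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2 Related Work

Applying one's own updates between pulls goes back to Downpour SGD [2] and the stale synchronous parallel model [3]. Analyses of methods that add stale multi-step updates to a global model, such as asynchronous Local SGD [4] and FedBuff [5, 6], treat staleness as a perturbation. Their learning rates shrink with the delay or the number of local steps. The step of the fixed-point method ARock [7] likewise shrinks with the delay. For asynchronous SGD, dependence on the delay can be replaced by dependence on the number of workers [8, 9], but there each pull is followed by a single gradient.

Other methods obtain delay-independent learning rates by making the server hold an average of the workers' last reported models [10, 11]. This restores Jensen's inequality on every sample path. No such argument applies to PRLC, because Theorem 5 exhibits a schedule along which it diverges.

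For synchronous Local SGD, the convex rate is known exactly for IID data [12, 13] and under bounded heterogeneity at the optimum [14, 15]. A recent paper [16] surveys these bounds and treats second-order heterogeneity, which we do not consider. Local fixed-point iterations with one coin shared by all workers are studied in [17], and losses with a common minimizer in [18].

Our proof adds a forecast of future updates to the iterate. This is related to virtual iterates [19] and to Poisson-equation corrections in stochastic approximation [20]. Memoryless staleness was used in [21] to derive a momentum term in the mean dynamics. To our knowledge, the second-moment identity (4) below and its converse are new.

## 3 Preliminaries

We consider

$$\min_{\omega\in\mathbb R^d}F(\omega)=\frac1P\sum_{i=1}^Pf_i(\omega),$$

where worker $i$ has stochastic gradients $g_i(\omega;\xi)$ of $f_i$. In iteration $t$, the server holds $\omega_t$ and worker $i$ holds $\omega_t^i$. The worker computes an update $u_t^i$ and makes a pull decision $\beta_t^i\in\{0,1\}$.

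We write $\operatorname{avg}$ for the average over workers. For families of vectors $a=(a^i)$ and $b=(b^i)$, let $\bar a=\operatorname{avg}a^i$, $\operatorname{Cov}(a,b)=\operatorname{avg}\langle a^i-\bar a,b^i-\bar b\rangle$ and $\operatorname{Var}(a)=\operatorname{Cov}(a,a)$. The symbol $\preceq$ hides a universal constant. The letter $C$ denotes a universal constant that may change from line to line.

The main theorem uses only the first two assumptions.

**Assumption 1** (local updates). The initial model is deterministic, and the samples $\xi_t^i$ are independent. The update $u_t^i$ is square integrable and is a measurable function of $\xi_t^i$ and the history of worker $i$. This history consists of the worker's earlier samples, pull decisions and pulled models.

**Assumption 2** (random pulling). The $\beta_t^i$ are independent of each other and of the samples, and $\mathbb P(\beta_t^i=1)=r_t$ for every $i$. We put $q_t=1-r_t$.

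**Assumption 3** (smooth convex losses). Each $f_i$ is convex and $L$-smooth, and $\mathbb E g_i(\omega;\xi)=\nabla f_i(\omega)$. The function $F$ has a minimizer $\omega^*$. We put $F^*=F(\omega^*)$ and $B=\|\omega_0-\omega^*\|$.

**Assumption 4** (bounded variance). $\mathbb E\|g_i(\omega;\xi)-\nabla f_i(\omega)\|^2\le\sigma^2$.

**Assumption 5** (smooth convex samples). $f_i=\mathbb E f_i(\cdot\,;\xi)$ and $g_i=\nabla f_i(\cdot\,;\xi)$, where each sample loss is convex and $L$-smooth, and $\mathbb E\|g_i(0;\xi)\|^2<\infty$.

A convex $L$-smooth function $f$ satisfies cocoercivity, $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$. If it is bounded below, then $\|\nabla f\|^2\le2L(f-\inf f)$, and hence

$$f(x)-\inf f\le2\big(f(y)-\inf f\big)+L\|x-y\|^2.\tag{1}$$

## 4 Method and Analysis

Algorithm 1 is the method of [1] with a general update. By PRLC we mean the case $u_t^i=-\eta g_i(\omega_t^i;\xi_t^i)$, where each worker draws identically distributed samples and Assumption 2 holds with a constant $r_t=r\in(0,1]$.

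> **Algorithm 1: Intermittent pulling with general local updates**
>
> Initialize $\omega_0^i=\omega_0$. For $t=0,1,\dots$:
> 1. Each worker pushes $u_t^i$ and sets $\tilde\omega_t^i=\omega_t^i+u_t^i$.
> 2. The server sets $\omega_{t+1}=\omega_t+\bar u_t$.
> 3. Each worker sets $\omega_{t+1}^i=\omega_{t+1}$ if $\beta_t^i=1$, and $\omega_{t+1}^i=\tilde\omega_t^i$ otherwise.

### 4.1 Analysis of Random Pulling

Fix a point $v$ and call the squared distance to $v$ the *energy*. We compare the change in the server's energy with the changes produced by the local steps:

$$\Gamma_T=\|\omega_0-v\|^2+\sum_{t<T}\mathbb E\operatorname{avg}\big(\|\tilde\omega_t^i-v\|^2-\|\omega_t^i-v\|^2\big)-\mathbb E\|\omega_T-v\|^2 .$$

Let $e_t^i=\omega_{t+1}-\tilde\omega_t^i$. Its average $z_t=\bar e_t=\omega_t-\operatorname{avg}\omega_t^i$ is the drift of the server from the average model. Put

$$V_t=\mathbb E\operatorname{avg}\|e_t^i\|^2,\qquad W_t=\mathbb E\operatorname{avg}\|\omega_t-\omega_t^i\|^2 .$$

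Expanding $\tilde\omega_t^i$ around $\omega_{t+1}$ and $\omega_t^i$ around $\omega_t$ gives, for any pulling rule,

$$\Gamma_T=S_T-2X_T,\qquad S_T=\sum_{t<T}(V_t-W_t),\qquad X_T=\sum_{t<T}\mathbb E\langle z_t,\bar u_t\rangle.\tag{2}$$

Under Assumption 2 we have $W_0=0$ and $W_{t+1}=q_tV_t$, so

$$S_T=\sum_{t<T-1}r_tV_t+V_{T-1}.\tag{3}$$

If all workers pull together, then $z_t=0$ and $\Gamma_T=S_T$. This is the energy identity of Local SGD. With private coins the term $X_T$ appears, and it has no definite sign.

**Theorem 1** (Energy inequality). *Under Assumptions 1 and 2, $\Gamma_T\ge0$ for all $P$, $T$ and $v$. If $P\ge3$, then*

$$c_PS_T\le\Gamma_T\le\frac{S_T}{c_P},\qquad\text{where}\quad c_P=\frac{\sqrt{P-1}-1}{\sqrt{P-1}+1}>\frac16 .$$

*Proof.* By (2), $\Gamma_T$ does not depend on $v$, so take $v=0$. Let $\mathcal F_t$ be generated by all samples and coins before iteration $t$.

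*Step 1: forecasts.* Define the expected displacement of worker $i$ until its next pull or the horizon:

$$h_t^i=\mathbb E\Big[\sum_{s=t}^{T-1}u_s^i\prod_{l=t}^{s-1}(1-\beta_l^i)\,\Big|\,\mathcal F_t\Big],\qquad h_T^i=0 .$$

A worker receives nothing before its next pull, so $h_t^i$ is a function of its own history. Therefore

$$h_{t+1}^i=\beta_t^ia_t^i+(1-\beta_t^i)b_t^i,$$

where $a_t^i$ and $b_t^i$ are determined before any coin of iteration $t$ is flipped. If $r_t\in\{0,1\}$, we set the value that cannot occur to zero. By the tower property,

$$n_t^i=u_t^i+q_tb_t^i-h_t^i\quad\text{satisfies}\quad\mathbb E[n_t^i\mid\mathcal F_t]=0 .$$

*Step 2: an exact formula for $\Gamma_T$.* For a vector $x$ and families $y,h,a,b$, put

$$\Lambda(x,y,h)=\|x+\bar h\|^2+\operatorname{avg}\big(\|y^i\|^2-\|y^i+h^i\|^2\big),\qquad Q(a,b)=\frac1{P^2}\sum_{i\ne j}\|a^i-b^j\|^2 .$$

Let $\Lambda_t=\Lambda(\omega_t,(\omega_t^i),h_t)$. Lemma 7 in Appendix A averages over the coins of iteration $t$ and gives

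$$\mathbb E\Lambda_{t+1}=\mathbb E\big[\Lambda(\omega_{t+1},(\tilde\omega_t^i),q_tb_t)-r_t^2\operatorname{Var}(a_t)-r_tq_tQ(a_t,b_t)\big].$$

We have $\omega_{t+1}+q_t\bar b_t=\omega_t+\bar h_t+\bar n_t$ and $\tilde\omega_t^i+q_tb_t^i=\omega_t^i+h_t^i+n_t^i$. Since the $n_t^i$ are conditionally centered,

$$\mathbb E\Lambda(\omega_{t+1},(\tilde\omega_t^i),q_tb_t)=\mathbb E\big[\Lambda_t+\operatorname{avg}(\|\tilde\omega_t^i\|^2-\|\omega_t^i\|^2)-\operatorname{Var}(n_t)\big].$$

At the two ends, $\Lambda_0=\|\omega_0\|^2-\operatorname{Var}(h_0)$ and $\Lambda_T=\|\omega_T\|^2$. Summing over $t$ yields

$$\Gamma_T=\operatorname{Var}(h_0)+\sum_{t<T}\mathbb E\big[\operatorname{Var}(n_t)+r_t^2\operatorname{Var}(a_t)+r_tq_tQ(a_t,b_t)\big]\ \ge\ 0 .\tag{4}$$

*Step 3: the cross term.* Let $P\ge3$ and $d_t^i=a_t^i-b_t^i$. Then

$$z_{t+1}=q_tz_t-\operatorname{avg}(\beta_t^i-r_t)e_t^i,\qquad \bar h_{t+1}=\bar b_t+r_t\bar d_t+\operatorname{avg}(\beta_t^i-r_t)d_t^i .\tag{5}$$

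Independence of the coins gives

$$\mathbb E\langle z_{t+1},\bar h_{t+1}\rangle=\mathbb E\Big[q_t\langle z_t,\bar b_t+r_t\bar d_t\rangle-\frac{r_tq_t}{P}\operatorname{avg}\langle e_t^i,d_t^i\rangle\Big].$$

Since $z_t$ is $\mathcal F_t$-measurable, we also have $\mathbb E\langle z_t,\bar h_t\rangle=\mathbb E\langle z_t,\bar u_t+q_t\bar b_t\rangle$. Subtract these two equations and sum over $t$, using $z_0=0$ and $\bar h_T=0$:

$$X_T=\sum_{t<T}r_tq_t\,\mathbb E\Big[\Big(1-\frac1P\Big)\langle z_t,\bar d_t\rangle-\frac1P\operatorname{Cov}(e_t,d_t)\Big].$$

Lemma 7 also gives $Q(a_t,b_t)\ge(1-\frac1P)\|\bar d_t\|^2+(\frac12-\frac1P)\operatorname{Var}(d_t)$. By (4) and the Cauchy–Schwarz inequality,

$$X_T^2\le\Gamma_T\sum_{t<T}r_tq_t\Big[\mathbb E\|z_t\|^2+\frac{2V_t}{P(P-2)}\Big].$$

By (3), $\sum_{t<T}r_tq_tV_t\le S_T$. By (5), $\mathbb E\|z_{t+1}\|^2=q_t^2\mathbb E\|z_t\|^2+r_tq_tV_t/P$. Summing this recursion and using $1-q_t^2\ge2r_tq_t$ gives $\sum_{t<T}r_tq_t\mathbb E\|z_t\|^2\le S_T/(2P)$. Hence

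$$X_T^2\le\frac{P+2}{2P(P-2)}\,\Gamma_TS_T\le\frac{\Gamma_TS_T}{P-2}.$$

Now (2) gives $|\Gamma_T-S_T|\le2\sqrt{\Gamma_TS_T/(P-2)}$. If $S_T=0$, this forces $\Gamma_T=0$. Otherwise, solving the quadratic inequalities for $\sqrt{\Gamma_T/S_T}$ proves the claim. ∎

**Discussion.** Call the steps between two pulls a *run*. A worker that pulls starts a run with expected displacement $a^i$, while another worker still has $b^j$ to deliver. Their interference is bounded by $\|a^i\|^2+\|b^j\|^2$. The first term is the squared mean of a run's displacement. Because the coins are memoryless, the second term accumulates to part of the variance of a run's displacement. Together they cost at most the second moment, which is what averaging has to spare.

The inequality needs no smoothness. Take subgradient steps on any fixed sequence of convex $G$-Lipschitz losses $f_t^i$. Then $\Gamma_T\ge0$ gives

$$\sum_{t<T}\mathbb E\operatorname{avg}\big[f_t^i(\omega_t^i)-f_t^i(v)\big]\le\frac{\|\omega_0-v\|^2}{2\eta}+\frac{\eta G^2T}{2},$$

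which is the usual regret bound with no term for staleness.

For constant $r$ and $P\ge3$, we will use Theorem 1 in the form

$$\Gamma_T\ge\frac r6\sum_{t<T}W_t .\tag{6}$$

### 4.2 PRLC Tolerates Every Pulling Ratio

We first allow arbitrarily different workers whose data can all be fitted by one model.

**Theorem 2** (Convergence, common minimizer). *Let Assumptions 3 and 5 hold, and suppose that some point minimizes almost every sample loss of every worker. For every $r\in(0,1]$ and $0<\eta<2/L$, PRLC satisfies*

$$\mathbb E\|\omega_T-\omega^*\|^2+\eta(2-\eta L)\sum_{t<T}\mathbb E\operatorname{avg}\big[f_i(\omega_t^i)-f_i(\omega^*)\big]\le B^2 .$$

*If $P\ge3$, then $\omega_t$ converges almost surely to a minimizer of $F$, and*

$$\sum_{t=0}^\infty\mathbb E\big[F(\omega_t)-F^*\big]\le B^2\max\Big\{\frac2{\eta(2-\eta L)},\frac{6L}r\Big\}.$$

*Proof.* See Appendix B.1.

The range of $\eta$ is the largest possible, because PRLC is gradient descent when every sample loss is $L\|\omega\|^2/2$.

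The same losses show the role of compensation. Without it, a worker keeps its last pulled model. With probability at least $1/2$, nobody pulls during the first $k=\lfloor1/(2rP)\rfloor$ iterations. Hence $\mathbb E\|\omega_k\|^2\ge\frac12(k\eta L-1)^2B^2$, which is unbounded as $r\to0$. With compensation this quantity never exceeds $B^2$.

### 4.3 PRLC Matches the Rates of Local SGD

**Theorem 3** (Convergence, convex objective). *Let Assumptions 3 and 4 hold, let $P\ge3$ and $0<\eta\le1/(4L)$, and put $\zeta^2=\operatorname{avg}\|\nabla f_i(\omega^*)\|^2$. For every $r\in(0,1]$, PRLC satisfies*

$$\frac1T\sum_{t<T}\mathbb E\big[F(\omega_t)-F^*\big]\preceq\frac{B^2}{\eta T}+\frac{LB^2}{rT}+\frac{\eta\sigma^2}P+\frac{L\eta^2\sigma^2}r+\frac{L\eta^2\zeta^2}{r^2}.\tag{7}$$

*If $f_i=F$ for all $i$, then also*

$$\frac1T\sum_{t<T}\mathbb E\operatorname{avg}\big[F(\omega_t^i)-F^*\big]\preceq\frac{B^2}{\eta T}+\frac{\eta\sigma^2}P+\min\Big\{\eta\sigma^2,\frac{L\eta^2\sigma^2}r\Big\}.\tag{8}$$

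*Proof.* See Appendix B.2.

Put $K=1/r$ and $R=rT$. Optimizing $\eta$ turns (7) and (8), respectively, into

$$\frac{LB^2}R+\frac{\sigma B}{\sqrt{PKR}}+\Big(\frac{L\sigma^2B^4}{KR^2}\Big)^{1/3}+\Big(\frac{L\zeta^2B^4}{R^2}\Big)^{1/3}$$

and

$$\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{PKR}}+\min\Big\{\frac{\sigma B}{\sqrt{KR}},\Big(\frac{L\sigma^2B^4}{KR^2}\Big)^{1/3}\Big\}.$$

These are the tight rates of Local SGD with $R$ rounds of $K$ steps [12–15]. The second is never worse in order than the rate of SGD on one worker. It requires learning rates beyond $O(r/L)$, since for those the term $B^2/(\eta T)$ is already of order at least $LB^2/R$.

### 4.4 No Other Independent Rule Acts as Averaging

We now drop Assumption 2. A worker may use a timer, a renewal process or any other sequence of decisions.

**Theorem 4** (Characterization). *Let $P\ge2$. Let the sequences $(\beta_t^i)_{t\ge0}$ be independent across workers, with fixed but arbitrary laws. Suppose that $\Gamma_T\ge0$ for all $T$ and all bounded scalar updates that depend only on $t$, $i$ and the worker's own past decisions. Then there are numbers $r_t$ such that the $\beta_t^i$ are independent and $\mathbb P(\beta_t^i=1)=r_t$ for all $i$.*

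*Proof.* See Appendix C.1.

In particular, the only deterministic schedules with the energy inequality are the synchronous ones. The failure of the inequality can lead to divergence.

**Theorem 5** (Divergence under other rules).

*(a) Suppose that the workers flip independent coins with constant probabilities in $(0,1]$ that are not all equal. Then there are linear strict contractions $M_i$ of $\mathbb R^2$ such that, with $\tilde\omega_t^i=M_i\omega_t^i$, the norm $\|\mathbb E\omega_t\|$ grows exponentially for every $\omega_0\neq0$.*

*(b) Let $0<\eta\le1/L$. There are a number $P$, convex $L$-smooth quadratics $f_1,\dots,f_P$ on $\mathbb R^2$ with a common minimizer, and a periodic schedule in which all workers pull equally often, such that Algorithm 1 with exact gradient steps diverges exponentially for some $\omega_0$.*

*Proof.* See Appendix C.2.

### 4.5 Extensions: The Limit in the Strongly Convex Setting

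Without a common minimizer, a constant learning rate biases PRLC away from $\omega^*$. We now locate the point that it approaches.

Let Assumption 5 hold, let every $f_i$ be $\mu$-strongly convex, and let $0<\eta<2/L$. Put

$$q=1-r,\qquad\gamma=\eta\mu(2-\eta L),\qquad\theta=\frac{\gamma}{r+q\gamma}.$$

Let $y_k^i(\omega)$ be the result of $k$ local SGD steps from $\omega$. Let $\tau$ be independent of the samples, with $\mathbb P(\tau=k)=rq^{k-1}$ for $k\ge1$. The expected endpoint of a run is $p_i(\omega)=\mathbb E\,y_\tau^i(\omega)$.

**Theorem 6** (Convergence, strongly convex objective). *The map $\operatorname{avg}p_i$ has a unique fixed point $\omega^\circ$. Put $\nu^2=\operatorname{avg}\mathbb E\|y_\tau^i(\omega^\circ)-\omega^\circ\|^2$. For every $P\ge2$ and $r\in(0,1]$, PRLC satisfies*

$$\mathbb E\|\omega_t-\omega^\circ\|^2\le\frac C\theta\,e^{-r\theta t/C}\big(\|\omega_0-\omega^\circ\|^2+\nu^2\big)+\frac{C\nu^2}{\theta^3P}.$$

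*Proof.* See Appendix B.3.

The rate satisfies $r\theta\ge\frac12\min\{r,\gamma\}$. We have not optimized the powers of $\theta$, but $\theta\ge1/2$ whenever $r\le\gamma$. For comparison, the strongly convex theorem of [1] needs $\eta=O(r/(L\sqrt P))$ for small $r$.

If $f_i$ is quadratic with Hessian $H_i$, summing a geometric series gives

$$p_i(\omega)-\omega=-\frac\eta r(I+\lambda H_i)^{-1}\nabla f_i(\omega),\qquad\lambda=\frac{\eta q}r .$$

Thus $\omega^\circ$ minimizes the average of the Moreau envelopes of the $f_i$ with parameter $\lambda$. This is the fixed point of FedProx described in [22].

## 5 Conclusion and Future Work

Fresh coins with a common probability make a server that adds up updates behave, in mean square, like one that averages models. No other independent pulling rule does so. This gives PRLC the learning rates and the convex guarantees of Local SGD at every pulling ratio, without synchronized pulls.

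Several questions remain. For $P=2$ we prove $\Gamma_T\ge0$ but no lower bound in terms of $S_T$. Our divergent example for unequal probabilities uses rotations, and we do not know whether gradient steps on convex losses can diverge in that case. It would also be useful to classify the coordinated pulling rules that satisfy the energy inequality.

## Appendix A. General Lemma

**Lemma 7.** *Fix a vector $x$ and families $y,a,b$. Let the $\beta^i$ be independent Bernoulli variables with mean $r=1-q$. Put $(\hat y^i,k^i)=(x,a^i)$ if $\beta^i=1$, and $(\hat y^i,k^i)=(y^i,b^i)$ otherwise. Then*

$$\mathbb E\Lambda(x,\hat y,k)=\Lambda(x,y,qb)-r^2\operatorname{Var}(a)-rq\,Q(a,b).$$

*Moreover, with $d=a-b$, we have $Q(a,b)\ge(1-\frac1P)\|\bar d\|^2+(\frac12-\frac1P)\operatorname{Var}(d)$.*

*Proof.* Adding and subtracting the terms $i=j$ gives

$$Q=\operatorname{avg}\|a^i\|^2+\operatorname{avg}\|b^i\|^2-2\langle\bar a,\bar b\rangle-\frac1P\operatorname{avg}\|d^i\|^2 .\tag{9}$$

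By independence and then (9),

$$\begin{aligned}\mathbb E\|x+\bar k\|^2&=\|x+q\bar b+r\bar a\|^2+\frac{rq}P\operatorname{avg}\|d^i\|^2\\&=\|x+q\bar b\|^2+r\operatorname{avg}\big(\|x+a^i\|^2-\|x\|^2\big)+rq\operatorname{avg}\|b^i\|^2-r^2\operatorname{Var}(a)-rqQ .\end{aligned}$$

The remaining part of $\Lambda(x,\hat y,k)$ has expectation

$$r\operatorname{avg}\big(\|x\|^2-\|x+a^i\|^2\big)+q\operatorname{avg}\big(\|y^i\|^2-\|y^i+b^i\|^2\big).$$

Add the two expressions and use

$$q\big(\|y^i\|^2-\|y^i+b^i\|^2\big)+rq\|b^i\|^2=\|y^i\|^2-\|y^i+qb^i\|^2 .$$

This proves the identity. Next, (9) can be written as

$$Q=\Big(1-\frac1P\Big)\|\bar d\|^2+\operatorname{Var}(a)+\operatorname{Var}(b)-\frac1P\operatorname{Var}(d).$$

The inequality follows from $\operatorname{Var}(a)+\operatorname{Var}(b)\ge\frac12\operatorname{Var}(d)$. ∎

## Appendix B. Proofs for PRLC

### B.1 Proof of Theorem 2

Let $v$ be any minimizer of $F$. By hypothesis, $F^*$ is the average of the expected minima of the sample losses. Hence $v$ minimizes almost every sample loss. Write $g_t^i=g_i(\omega_t^i;\xi_t^i)$ and $\ell_t^i=\langle g_t^i,\omega_t^i-v\rangle$. Cocoercivity gives $\|g_t^i\|^2\le L\ell_t^i$, so

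$$\|\tilde\omega_t^i-v\|^2-\|\omega_t^i-v\|^2\le-\eta(2-\eta L)\ell_t^i .$$

Convexity gives $\mathbb E[\ell_t^i\mid\mathcal F_t]\ge f_i(\omega_t^i)-f_i(v)$. Taking $v=\omega^*$, the first claim follows from $\Gamma_T\ge0$.

For $P\ge3$, inequality (6) gives

$$\eta(2-\eta L)\sum_{t\ge0}\mathbb E\operatorname{avg}\ell_t^i+\frac r6\sum_{t\ge0}W_t\le B^2 .\tag{10}$$

Applying (1) to each $f_i$ gives $\mathbb E[F(\omega_t)-F^*]\le2\,\mathbb E\operatorname{avg}\ell_t^i+LW_t$. Together with (10), this proves the bound on the sum. In particular, $F(\omega_t)\to F^*$ almost surely.

Put $\varepsilon_t=\operatorname{avg}(\|\omega_t-\omega_t^i\|^2+2\|u_t^i\|^2)$. Since $\|u_t^i\|^2\le\eta^2L\ell_t^i$, (10) shows that $\sum_t\varepsilon_t<\infty$ almost surely. For any minimizer $v$ we have $\langle u_t^i,\omega_t^i-v\rangle\le0$, and therefore

$$\|\omega_{t+1}-v\|^2\le\|\omega_t-v\|^2+2\operatorname{avg}\langle u_t^i,\omega_t-\omega_t^i\rangle+\|\bar u_t\|^2\le\|\omega_t-v\|^2+\varepsilon_t .$$

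Almost surely this holds for a countable dense set of minimizers, and so for all of them by continuity. Thus $\|\omega_t-v\|$ converges for every minimizer $v$. The sequence is bounded and its cluster points are minimizers. Taking $v$ to be one of them shows that it converges. ∎

### B.2 Proof of Theorem 3

Translate so that $\omega^*=0$. Convexity and smoothness give

$$\langle\nabla f_i(\omega_t^i),\omega_t\rangle\ge f_i(\omega_t)-f_i(0)-\frac L2\|\omega_t-\omega_t^i\|^2$$

and

$$\|\operatorname{avg}\nabla f_i(\omega_t^i)\|^2\le4L\big(F(\omega_t)-F^*\big)+2L^2\operatorname{avg}\|\omega_t-\omega_t^i\|^2 .$$

Expanding the server step and using $\eta L\le1/4$, we get

$$\mathbb E\|\omega_{t+1}\|^2\le\mathbb E\|\omega_t\|^2-\eta\,\mathbb E[F(\omega_t)-F^*]+\tfrac32\eta LW_t+\eta^2\sigma^2/P .$$

With $\overline W=\frac1T\sum_{t<T}W_t$, it follows that

$$\frac1T\sum_{t<T}\mathbb E[F(\omega_t)-F^*]\le\frac{B^2}{\eta T}+\frac{\eta\sigma^2}P+\frac32L\overline W .\tag{11}$$

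*Non-IID data.* Put $g_i^*=\nabla f_i(0)$. Cocoercivity gives

$$\|\nabla f_i(y)\|^2\le2L\langle\nabla f_i(y)-g_i^*,y\rangle+2\|g_i^*\|^2 .$$

Hence

$$\mathbb E\big[\|\tilde\omega_t^i\|^2-\|\omega_t^i\|^2\mid\mathcal F_t\big]\le-2\eta\langle g_i^*,\omega_t^i\rangle+2\eta^2\|g_i^*\|^2+\eta^2\sigma^2 .$$

Since $\operatorname{avg}g_i^*=0$, we may replace $\omega_t^i$ by $\omega_t^i-\omega_t$ when averaging the inner product. Its expected contribution is at most $2\eta\zeta\sqrt{W_t}\le rW_t/12+12\eta^2\zeta^2/r$. Now (6) gives

$$\frac r{12}\overline W\le\frac{B^2}T+\eta^2\sigma^2+\frac{14\eta^2\zeta^2}r .$$

Substituting this into (11) proves (7).

*IID data.* The map $I-\eta\nabla F$ is nonexpansive, and $\operatorname{Var}(y)=\frac1{2P^2}\sum_{i,j}\|y^i-y^j\|^2$. So a local step increases the expected variance of the local models by at most $\eta^2\sigma^2$. The quantities $W_t$ and $V_t$ equal $\mathbb E\|z_t\|^2$ plus this expected variance before and after the step, respectively. Thus $W_{t+1}\le(1-r)(W_t+\eta^2\sigma^2)$, and so $W_t\le\eta^2\sigma^2/r$. Combining this with (11) and (1) proves (8) with the second entry of the minimum.

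For the first entry, convexity and $\|\nabla F\|^2\le2L(F-F^*)$ give

$$\mathbb E\big[\|\tilde\omega_t^i\|^2-\|\omega_t^i\|^2\mid\mathcal F_t\big]\le-\eta\big(F(\omega_t^i)-F^*\big)+\eta^2\sigma^2 .$$

Then $\Gamma_T\ge0$ bounds the left side of (8) by $B^2/(\eta T)+\eta\sigma^2$. ∎

### B.3 Proof of Theorem 6

By cocoercivity and strong convexity, an SGD step with a shared sample multiplies the expected squared distance between two points by at most $1-\gamma$. Since $\mathbb E(1-\gamma)^\tau=1-\theta$,

$$\|p_i(x)-p_i(y)\|^2\le(1-\theta)\|x-y\|^2 .\tag{12}$$

The root mean square of $y_k^i$ grows at most linearly in $k$, so $p_i$ and $\nu$ are finite. By (12), $\omega^\circ$ exists and is unique. Translate so that $\omega^\circ=0$.

The forecast $h_i(y)=p_i(y)-y$ is 2-Lipschitz. It satisfies $\operatorname{avg}h_i(0)=0$, $\operatorname{avg}\|h_i(0)\|^2\le\nu^2$ and

$$p_i(y)=\mathbb E\big[y_1^i(y)+q\,h_i(y_1^i(y))\big].\tag{13}$$

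*Reference workers.* Let $s_t^i$ use the samples and coins of worker $i$, but reset to $0$ at each pull. Write $\tilde s_t^i$ for its value after the local step. Start these chains independently, with the laws of $y_{\tau-1}^i(0)$, and include their initial values in $\mathcal F_0$. They are independent and stationary, with

$$\operatorname{avg}\mathbb E\|s_t^i\|^2\le\operatorname{avg}\mathbb E\|\tilde s_t^i\|^2=\nu^2 .$$

Define

$$m=q\,\mathbb E\operatorname{avg}h_i(\tilde s_t^i),\qquad N_t=\operatorname{avg}h_i(s_t^i)-m,\qquad\tilde N_t=q\operatorname{avg}h_i(\tilde s_t^i)-m .$$

Both $N_t$ and $\tilde N_t$ are centered averages of independent vectors, so their second moments are at most $9\nu^2/P$.

By (13), $o_t^i=\tilde s_t^i+qh_i(\tilde s_t^i)-p_i(s_t^i)$ is conditionally centered. Stationarity gives $q\,\mathbb E\|p_i(\tilde s_t^i)\|^2\le\mathbb E\|p_i(s_t^i)\|^2$. By convexity of the squared norm,

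$$\mathbb E\|o_t^i\|^2=\mathbb E\|r\tilde s_t^i+qp_i(\tilde s_t^i)\|^2-\mathbb E\|p_i(s_t^i)\|^2\le r\,\mathbb E\|\tilde s_t^i\|^2 .\tag{14}$$

*The potential.* Put $\delta_t^i=\omega_t^i-s_t^i$ and $\tilde\delta_t^i=\tilde\omega_t^i-\tilde s_t^i$. Define

$$\Delta_t=\mathbb E\operatorname{avg}\|\delta_t^i\|^2,\qquad\tilde\Delta_t=\mathbb E\operatorname{avg}\|\tilde\delta_t^i\|^2,\qquad Z_t=\Delta_t+\mathbb E\|\omega_{t+1}\|^2 .$$

Then

$$\tilde\Delta_t\le(1-\gamma)\Delta_t,\qquad\Delta_{t+1}=r\,\mathbb E\|\omega_{t+1}\|^2+q\tilde\Delta_t\le Z_t .\tag{15}$$

With $x_t=\omega_t+\operatorname{avg}h_i(\omega_t^i)-m$, let

$$\Psi_t=\|x_t\|^2+\operatorname{avg}\big(\|\delta_t^i\|^2-\|p_i(\omega_t^i)-p_i(s_t^i)\|^2\big).$$

Apply Lemma 7 with $x=\omega_{t+1}$, $y^i=\tilde\delta_t^i$ and

$$a^i=h_i(\omega_{t+1})-h_i(0),\qquad b^i=h_i(\tilde\omega_t^i)-h_i(\tilde s_t^i).$$

Put $d^i=a^i-b^i$ and $d_\circ^i=h_i(0)-h_i(\tilde s_t^i)$. In the notation of the lemma, the second part of $\Psi_{t+1}$ is the second part of $\Lambda(x,\hat y,k)$, and

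$$x_{t+1}=\omega_{t+1}+\bar k+\tilde N_t+\operatorname{avg}(\beta_t^i-r)d_\circ^i .$$

Consequently,

$$\begin{aligned}\mathbb E\Psi_{t+1}\le{}&\mathbb E\Big[\|\omega_{t+1}+q\bar b+\tilde N_t\|^2+\operatorname{avg}\big(\|\tilde\delta_t^i\|^2-\|\tilde\delta_t^i+qb^i\|^2\big)\Big]\\&+\mathbb E\Big[2r\langle\tilde N_t,\bar a\rangle+\frac{rq}P\operatorname{avg}\big(2\langle d^i,d_\circ^i\rangle+\|d_\circ^i\|^2\big)\Big].\end{aligned}$$

Since $h_i$ is 2-Lipschitz, the second line is at most $Cr(\nu\sqrt{Z_t/P}+\nu^2/P)$.

For the first line, (13) shows that $n^i=\tilde\delta_t^i+qb^i-p_i(\omega_t^i)+p_i(s_t^i)$ is conditionally centered. Moreover,

$$\omega_{t+1}+q\bar b+\tilde N_t=x_t+\operatorname{avg}(n^i+o_t^i).$$

By conditional independence across workers, (14) and $P\ge2$,

$$\mathbb E\|\operatorname{avg}(n^i+o_t^i)\|^2\le\mathbb E\operatorname{avg}\|n^i\|^2+2r\nu^2/P .$$

The terms in $n^i$ cancel, and we obtain

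$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\Delta_t+\tilde\Delta_t+Cr\big(\nu\sqrt{Z_t/P}+\nu^2/P\big).$$

*Contraction.* Let $\Phi_t=\mathbb E\Psi_t-\theta\Delta_t/2$. Using (15), the identity $\gamma(1-q\theta)=r\theta$ and Young's inequality,

$$\Phi_{t+1}\le\Phi_t-\frac{r\theta}2Z_t+Cr\Big(\nu\sqrt{Z_t/P}+\frac{\nu^2}P\Big)\le\Phi_t-\frac{r\theta}4Z_t+\frac{Cr\nu^2}{\theta P}.$$

By (12), $\Phi_t\ge\mathbb E\|x_t\|^2+\theta\Delta_t/2$. Also $x_t=\omega_t+\operatorname{avg}(h_i(\omega_t^i)-h_i(s_t^i))+N_t$. Hence

$$\Phi_t\le C\Big(\mathbb E\|\omega_t\|^2+\Delta_t+\frac{\nu^2}P\Big),\qquad\mathbb E\|\omega_t\|^2\le C\Big(\frac{\Phi_t}\theta+\frac{\nu^2}P\Big).\tag{16}$$

The first bound gives $\Phi_0\le C(\|\omega_0\|^2+\nu^2)$ and $\Phi_{t+1}\le C(Z_t+\nu^2/P)$. Therefore

$$\Big(1+\frac{r\theta}C\Big)\Phi_{t+1}\le\Phi_t+\frac{Cr\nu^2}{\theta P}.$$

Iterating gives $\Phi_t\le e^{-r\theta t/C}\Phi_0+C\nu^2/(\theta^2P)$. The second bound in (16) completes the proof. ∎

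## Appendix C. Proofs for Other Pulling Rules

### C.1 Proof of Theorem 4

Fix a worker $i$ and a time $s$. Let $\chi$ be the indicator of an event determined by $\beta_0^i,\dots,\beta_{s-1}^i$. Let all updates equal $1$, except that $u_s^i=1+\varepsilon\chi$. Take $T=s+2$.

All models agree up to time $s$, so $z_t=0$ for $t\le s$. Next, $e_s^j=\varepsilon\chi(1/P-\mathbf 1_{j=i})$, which gives

$$z_{s+1}=\operatorname{avg}_j(1-\beta_s^j)e_s^j=\frac{\varepsilon\chi}P(\beta_s^i-\bar\beta_s).$$

Every $V_t$ and $W_t$ with $t<T$ is $O(\varepsilon^2)$. Identity (2) holds for any pulling rule, so

$$\Gamma_T=-\frac{2\varepsilon}P\,\mathbb E\big[\chi(\beta_s^i-\bar\beta_s)\big]+O(\varepsilon^2).$$

This is nonnegative for both signs of $\varepsilon$, so the expectation vanishes.

Taking $\chi=1$ shows that all workers have the same mean $r_s=\mathbb E\beta_s^i$. For general $\chi$, independence across workers gives $\mathbb E[\chi\beta_s^j]=r_s\mathbb E\chi$ for $j\ne i$. Since $P\ge2$, it follows that $\mathbb E[\chi\beta_s^i]=r_s\mathbb E\chi$. Thus $\beta_s^i$ is independent of the worker's earlier decisions. ∎

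### C.2 Proof of Theorem 5

**(a)** Let worker $j$ pull with probability $\rho_j$, and put $\kappa_j=(1-\rho_j)/\rho_j$. Identify $\mathbb R^2$ with $\mathbb C$, and first take the rotations $M_j=e^{\mathrm i\varepsilon\varphi_j}$. The means $x=\mathbb E\omega_t$ and $y_j=\mathbb E\omega_t^j$ follow the linear recursion

$$x^+=x+\operatorname{avg}(M_j-1)y_j,\qquad y_j^+=\rho_jx^++(1-\rho_j)M_jy_j .$$

At $\varepsilon=0$ its eigenvalues are $1$ and the numbers $1-\rho_j$. The eigenvalue $1$ is simple, with eigenvector $(1,\dots,1)$. For small $\varepsilon$ it continues analytically to an eigenvalue $\lambda$, while the others stay inside the unit disc. Normalizing its eigenvector by $x=1$, we have

$$y_j-1=\frac{(1-\rho_j)(M_j-\lambda)}{\lambda-(1-\rho_j)M_j},\qquad\lambda=\operatorname{avg}M_j+\operatorname{avg}(M_j-1)(y_j-1).$$

It follows that $\lambda=1+\mathrm i\varepsilon\bar\varphi+O(\varepsilon^2)$ and $y_j-1=\mathrm i\varepsilon\kappa_j(\varphi_j-\bar\varphi)+O(\varepsilon^2)$. Substituting once more,

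$$|\lambda|^2=1-\varepsilon^2\big[\operatorname{Var}(\varphi)+2\operatorname{avg}\kappa_j\varphi_j(\varphi_j-\bar\varphi)\big]+O(\varepsilon^3).$$

Choose $\varphi_j=1-s(\kappa_j-\bar\kappa)$. The bracket equals $-2s\operatorname{Var}(\kappa)+O(s^2)$, which is negative for small $s>0$. Fix such an $s$. Then $|\lambda|>1$ for small $\varepsilon>0$.

By continuity of the spectral projection, the initial state $\omega_0(1,\dots,1)$ has a nonzero component along this eigenvector. So $|\mathbb E\omega_t|$ grows exponentially. All these properties persist when the $M_j$ are multiplied by a number slightly below $1$.

**(b)** Rescale so that $L=1$. For $k=1,2,3$, let $\Pi_k$ be the orthogonal projection onto the line at angle $k\pi/3$. The *fast* worker $k$ has $f_k(\omega)=\frac12\|(I-\Pi_k)\omega\|^2$. The other $P-3$ workers are *slow* and have $f_i(\omega)=\frac\varepsilon2\|\omega\|^2$. Take $P\ge12$. One period consists of the following parts:

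1. For $k=1,2,3$ in turn, a stage of $m$ iterations in which only worker $k$ pulls.
2. $\lceil\varepsilon^{-2}\rceil$ iterations without pulls.
3. $m$ iterations in which only the slow workers pull.
4. One iteration in which everyone pulls.

Every worker pulls $m+1$ times. A period starts and ends with equal models, so it acts as a linear map $A$ on $\mathbb R^2$. Let $\|\omega_0\|=1$.

First set the slow updates to zero. In the last $m-1$ iterations of stage $k$, worker $k$ holds the server's model. Its update applies the nonexpansive map $R_k=I-\frac\eta P(I-\Pi_k)$ to that model. All other fast updates lie in six runs, one before and one after each worker's stage. Each of these starts from some $\omega_t$ with $t\le3m$. Since $\eta\le1$, the norms of the updates in a run sum to at most the norm of its starting point.

Hence $\rho=\max_{t\le3m}\|\omega_t\|$ satisfies $\rho\le1+6\rho/P$, so $\rho\le2$. The sum of $\omega_0$ and all fast contributions over the period is therefore within $12/P$ of $R_3^{m-1}R_2^{m-1}R_1^{m-1}\omega_0$.

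Now restore the slow updates and let $\varepsilon\to0$ with $P$ and $m$ fixed. The total fast contribution is a linear function of $\omega_0,\dots,\omega_{3m}$, with coefficients bounded independently of $\varepsilon$. These models change by $O(\varepsilon)$. The first runs of the slow workers contribute

$$\Big(1-\frac3P\Big)\Big((1-\eta\varepsilon)^{3m+\lceil\varepsilon^{-2}\rceil+1}-1\Big)\omega_0\ \longrightarrow\ -\Big(1-\frac3P\Big)\omega_0 ,$$

and their remaining $m$ updates contribute $O(\varepsilon)$. Thus

$$\limsup_{\varepsilon\to0}\big\|A-\big(R_3^{m-1}R_2^{m-1}R_1^{m-1}-I\big)\big\|\le\frac{15}P .$$

As $m\to\infty$, $R_k^{m-1}\to\Pi_k$. Choosing $P$, then $m$, then $\varepsilon$, we can make $A$ arbitrarily close to $\Pi_3\Pi_2\Pi_1-I$. The product $\Pi_3\Pi_2\Pi_1$ has the eigenvalue $\cos^2(\pi/3)\cos(2\pi/3)=-1/8$. So $A$ has a real eigenvalue close to $-9/8$, and the iterates started at its eigenvector diverge exponentially. ∎
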